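# A short proof of strong convergence for the hybrid extragradient-like approximation method

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $S$ be a nonexpansive self-mapping of a closed convex subset of a real Hilbert space, and let $A$ be monotone and $k$-Lipschitz continuous on that set. Assuming that some fixed point of $S$ solves the variational inequality for $A$, Ceng, Hadjisavvas and Wong proved that their hybrid extragradient-like method converges strongly to the common solution nearest to the starting point. We give a short, self-contained proof of their theorem. The common solutions are described by a single family of affine inequalities, and the iterates satisfy these inequalities up to a vanishing error. Under the original assumptions on the other parameters, the proof allows step sizes in any compact subinterval of $(0,1/k)$ rather than $(0,1/(2k))$. An example shows that the step size $1/k$ cannot be allowed.

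**Keywords** Extragradient method · Hybrid method · Variational inequality · Fixed point · Minty-type inequality · Strong convergence

**Mathematics Subject Classification (2020)** 47J20 · 47H09 · 47J25

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The mapping $A:C\to H$ is monotone and $k$-Lipschitz continuous for some $k>0$, and $S:C\to C$ is nonexpansive. That is, for all $x,y\in C$,

$$\langle Ax-Ay,x-y\rangle\ge 0,\qquad \|Ax-Ay\|\le k\|x-y\|,\qquad \|Sx-Sy\|\le\|x-y\|.$$

We write $F(S)$ for the fixed point set of $S$ and

$$\Omega_A=\{u\in C:\ \langle Au,v-u\rangle\ge0\ \text{ for all } v\in C\}$$

for the solution set of the variational inequality. The problem is to find a point of $F=F(S)\cap\Omega_A$. The metric projection onto a nonempty closed convex set $K$ is denoted by $P_K$.

Takahashi and Toyoda [14] gave a weakly convergent method for this problem when $A$ is inverse-strongly monotone. Two older ideas lead further. Korpelevich's extragradient step [7] handles mappings that are only monotone and Lipschitz continuous. The hybrid step, which goes back to Haugazeau [6] and was developed in [1,11,13], produces strong convergence. Nadezhkina and Takahashi combined the two.

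**Theorem 1** [10, Theorem 3.1] *Suppose that $F\ne\emptyset$, $\{\lambda_n\}\subset[a,b]\subset(0,1/k)$ and $\{\sigma_n\}\subset[0,c]$ with $c<1$. Starting from $x_0\in C$, put*

$$\begin{cases}
y_n=P_C(x_n-\lambda_nAx_n),\\
z_n=\sigma_nx_n+(1-\sigma_n)SP_C(x_n-\lambda_nAy_n),\\
C_n=\{z\in C:\|z_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}x_0 .
\end{cases}\tag{1}$$

*Then $x_n$, $y_n$ and $z_n$ tend in norm to $P_Fx_0$.*

Ceng, Hadjisavvas and Wong [3] brought in the relaxed predictor of Ceng and Yao [4] and enlarged $C_n$ to absorb the resulting error. From $x_0\in C$, their method computes

$$\begin{cases}
y_n=(1-\gamma_n)x_n+\gamma_nP_C(x_n-\lambda_nAx_n),\\
z_n=(1-\alpha_n-\beta_n)x_n+\alpha_ny_n+\beta_nSP_C(x_n-\lambda_nAy_n),\\
C_n=\{z\in C:\|z_n-z\|^2\le\|x_n-z\|^2+(3-3\gamma_n+\alpha_n)b^2\|Ax_n\|^2\},\\
Q_n=\{z\in C:\langle x_n-z,x_0-x_n\rangle\ge0\},\\
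x_{n+1}=P_{C_n\cap Q_n}x_0 .
\end{cases}\tag{2}$$

Here $0<a\le\lambda_n\le b$, and the numbers $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy

$$\alpha_n+\beta_n\le1,\qquad \alpha_n\to0,\qquad \liminf_{n\to\infty}\beta_n>0,\qquad \gamma_n\to1.\tag{3}$$

**Theorem 2** [3, Theorem 5] *Suppose in addition that $F\neq\emptyset$, $b<1/(2k)$ and $\gamma_n>3/4$ for every $n$. Then the iteration (2) is well defined, and $x_n$, $y_n$ and $z_n$ tend in norm to $P_Fx_0$.*

The proof in [3] has six steps. It begins with a chain of estimates for the distance from $t_n=P_C(x_n-\lambda_nAy_n)$ to a solution, and these estimates produce the restrictions on $b$ and $\gamma_n$. A weak cluster point is later placed in $F(S)$ by the demiclosedness principle, and in $\Omega_A$ by a second projection estimate together with Minty's lemma. Strong convergence is then deduced from weak convergence and convergence of norms.

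Related schemes have since been studied for wider classes of problems, for example in [2,15], but we know of no published simplification of this proof. The principle of Bauschke and Combettes [1], discussed for the sets $C_n$ and $Q_n$ in [5], treats the hybrid step abstractly. To apply it one must still prove that the cuts contain $F$ and that weak cluster points lie in $F$, and these two facts take up most of [3].

In this paper both facts are obtained from one estimate. We first observe that, for any $\lambda>0$, a point $u\in C$ lies in $F$ exactly when

$$\|u-Sv\|^2-\|u-v\|^2+2\lambda\langle Av,u-v\rangle\le0\qquad\text{for all }v\in C.\tag{4}$$

We then show that one iteration of (2) satisfies (4), up to a small error, with the three occurrences of $u$ replaced by $St_n$, $x_n$ and $y_n$. These three points approach each other, and the left side of (4) is affine in $u$, so the inequality passes to weak limits.

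This removes the demiclosedness principle and the second projection estimate from the proof. It also removes the need to show, as in [3], that $y_n-t_n$, $x_n-t_n$, $Sx_n-St_n$ and $Sx_n-x_n$ tend to zero. The one estimate that remains is shortened by using the monotonicity of $A$ along the segment on which $y_n$ is chosen. As a by-product, Theorem 2 holds for $b<1/k$ and without the condition $\gamma_n>3/4$. Our treatment of the hybrid step is the standard one, and it is proved in full.

Section 2 establishes the characterization (4). Section 3 contains the convergence theorem, and Sect. 4 lists some consequences.

## 2 Preliminaries

We use only the following textbook facts. A bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. For a nonempty closed convex set $K$, the projection $P_K$ is nonexpansive and satisfies

$$\langle w-P_Kw,\,v-P_Kw\rangle\le0\qquad(w\in H,\ v\in K).\tag{5}$$

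For $\lambda>0$, $u\in H$ and $v\in C$, let $g_\lambda(u,v)$ denote the left side of (4). The terms $\|u\|^2$ cancel, so $g_\lambda(\cdot,v)$ is a continuous affine function. In particular, it is weakly continuous.

The next proposition merges two known descriptions: that of $\Omega_A$ by Minty's lemma [9], whose segment argument we use, and that of a fixed point set as an intersection of half-spaces (see [1]).

**Proposition 3** *Let $\lambda>0$ and $u\in C$. Then $u\in F$ if and only if $g_\lambda(u,v)\le0$ for all $v\in C$. In particular, $F$ is closed and convex.*

*Proof* If $u\in F$, then $\|u-Sv\|\le\|u-v\|$ and $\langle Av,u-v\rangle\le\langle Au,u-v\rangle\le0$, so (4) holds.

Conversely, assume (4). The choice $v=u$ gives $Su=u$. Next take $v=u+\tau(w-u)$ with $w\in C$ and $0<\tau\le1$. Dropping the first term of (4) and dividing by $\tau$ gives

$$2\lambda\langle Av,w-u\rangle\ge-\tau\|w-u\|^2 .$$

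Letting $\tau\to0$ yields $\langle Au,w-u\rangle\ge0$, so $u\in\Omega_A$. The last assertion holds because each $g_\lambda(\cdot,v)$ is continuous and affine. □

## 3 The main convergence result

The following theorem contains Theorem 2.

**Theorem 4** *Let $A:C\to H$ be monotone and $k$-Lipschitz continuous, let $S:C\to C$ be nonexpansive, and suppose that $F=F(S)\cap\Omega_A\ne\emptyset$. Let $\{\lambda_n\}\subset[a,b]\subset(0,1/k)$, and let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy (3). Then for every $x_0\in C$ the iteration (2) is well defined, and $x_n$, $y_n$ and $z_n$ tend in norm to $q=P_Fx_0$.*

*Proof* The point $q$ exists by Proposition 3. Put $\delta=1-b^2k^2>0$. Whenever $x_n\in C$ is defined, put

$$p_n=P_C(x_n-\lambda_nAx_n),\qquad t_n=P_C(x_n-\lambda_nAy_n),\qquad e_n=b^2\|Ax_n\|^2,$$

and note that $y_n\in C$ by convexity.

**Step 1.** *If $x_n\in C$ is defined, then for every $v\in C$,*

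$$\|St_n-Sv\|^2-\|x_n-v\|^2+2\lambda_n\langle Av,y_n-v\rangle+\delta\|x_n-y_n\|^2\le2(1-\gamma_n)e_n.\tag{6}$$

We omit the index $n$. Applying (5) to the projections $t$ and $p$ gives

$$\begin{aligned}
\|x-t\|^2+\|t-v\|^2-\|x-v\|^2&=2\langle x-t,v-t\rangle\le2\lambda\langle Ay,v-t\rangle,\\
\|x-p\|^2+\|p-t\|^2-\|x-t\|^2&=2\langle x-p,t-p\rangle\le2\lambda\langle Ax,t-p\rangle .
\end{aligned}$$

Their sum can be written as

$$\begin{aligned}
&\|t-v\|^2-\|x-v\|^2+\|x-p\|^2+\|p-t\|^2\\
&\qquad\le2\lambda\langle Ay,v-y\rangle+2\lambda\langle Ay,y-p\rangle+2\lambda\langle Ay-Ax,p-t\rangle .
\end{aligned}\tag{7}$$

Since $x-y=\gamma(x-p)$, monotonicity gives $\langle Ay,x-p\rangle\le\langle Ax,x-p\rangle$; if $\gamma=0$, this holds because $y=x$. Also $y-p=(1-\gamma)(x-p)$ and $\|x-p\|=\|P_Cx-p\|\le\lambda\|Ax\|$. The three terms on the right of (7) therefore satisfy

$$\begin{aligned}
2\lambda\langle Ay,v-y\rangle&\le2\lambda\langle Av,v-y\rangle,\\
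2\lambda\langle Ay,y-p\rangle&\le2\lambda(1-\gamma)\langle Ax,x-p\rangle\le2(1-\gamma)e,\\
2\lambda\langle Ay-Ax,p-t\rangle&\le b^2k^2\|x-y\|^2+\|p-t\|^2,
\end{aligned}$$

where the first line uses monotonicity and the third uses Lipschitz continuity. Inserting these bounds in (7), and using $\|St-Sv\|\le\|t-v\|$ and $\|x-y\|\le\|x-p\|$, we get (6).

**Step 2.** *The iteration is well defined, and $q\in C_n\cap Q_n$ for all $n$.*

Suppose that $x_n\in C$ is defined and $q\in Q_n$. This is true for $n=0$, since $Q_0=C$. As $Sq=q$ and $\langle Aq,y_n-q\rangle\ge0$, inequality (6) with $v=q$ gives

$$\|St_n-q\|^2+\delta\|x_n-y_n\|^2\le\|x_n-q\|^2+2(1-\gamma_n)e_n.\tag{8}$$

Since $\langle Ax_n,x_n-q\rangle\ge\langle Aq,x_n-q\rangle\ge0$, we also have

$$\|p_n-q\|^2\le\|x_n-q-\lambda_nAx_n\|^2\le\|x_n-q\|^2+e_n .$$

The point $z_n$ is the convex combination of $x_n$, $p_n$, $St_n$ with weights $1-\alpha_n\gamma_n-\beta_n$, $\alpha_n\gamma_n$, $\beta_n$. By convexity of $\|\cdot\|^2$,

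$$\|z_n-q\|^2-\|x_n-q\|^2\le\big(\alpha_n\gamma_n+2\beta_n(1-\gamma_n)\big)e_n\le(3-3\gamma_n+\alpha_n)e_n,$$

so $q\in C_n$. Thus $C_n\cap Q_n$ is nonempty. It is closed and convex, being cut out of $C$ by two continuous affine inequalities. Hence $x_{n+1}\in C$ is defined, and (5) gives $\langle x_0-x_{n+1},q-x_{n+1}\rangle\le0$. This says that $q\in Q_{n+1}$, which completes the induction.

**Step 3.** *The sequence $\{x_n\}$ is bounded, and $z_n-x_n$, $St_n-x_n$ and $y_n-x_n$ tend to $0$.*

The inequality defining $Q_n$ is equivalent to

$$\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2 .$$

Taking $z=q$ shows that $\|x_n-x_0\|\le\|q-x_0\|$. So $\{x_n\}$ and $\{e_n\}$ are bounded, and by (8) so is $\{y_n\}$. Taking $z=x_{n+1}$ and summing shows that $\sum_n\|x_{n+1}-x_n\|^2\le\|q-x_0\|^2$. Since $x_{n+1}\in C_n$, it follows from (3) that

$$\|z_n-x_{n+1}\|^2\le\|x_n-x_{n+1}\|^2+(3-3\gamma_n+\alpha_n)e_n\to0 .$$

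Hence $z_n-x_n\to0$. The identity

$$\beta_n(St_n-x_n)=(z_n-x_n)-\alpha_n(y_n-x_n)$$

and (3) now give $St_n-x_n\to0$. Consequently $\|x_n-q\|^2-\|St_n-q\|^2\to0$, and (8) gives $y_n-x_n\to0$.

**Step 4.** *The three sequences converge strongly to $q$.*

Choose a subsequence such that $\|x_{n_j}-q\|\to\limsup_n\|x_n-q\|$, $\lambda_{n_j}\to\lambda\in[a,b]$, and $x_{n_j}$ converges weakly to some $u\in C$. Fix $v\in C$. By Step 3, the left side of (6) at $n=n_j$ differs from $g_\lambda(x_{n_j},v)$ by a quantity tending to $0$, and the right side tends to $0$. By weak continuity,

$$g_\lambda(u,v)=\lim_{j\to\infty}g_\lambda(x_{n_j},v)\le0 .$$

As $v$ was arbitrary, Proposition 3 shows that $u\in F$.

The relation $q\in Q_n$ can be written as $\|x_n-q\|^2\le\langle x_0-q,x_n-q\rangle$. Passing to the limit along the subsequence and applying (5) to $q=P_Fx_0$, we obtain

$$\limsup_{n\to\infty}\|x_n-q\|^2\le\langle x_0-q,u-q\rangle\le0 .$$

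Thus $x_n\to q$, and Step 3 gives $y_n\to q$ and $z_n\to q$. □

Several ingredients of this proof are known. For $\gamma_n=1$ and $S=I$, Step 1 is Korpelevich's estimate [7], kept at an arbitrary test point as in Nemirovski [12]. The bound for $\|p_n-q\|$ and the convexity argument after it follow [3]. The induction on $Q_n$ and the telescoping sum are the usual arguments for hybrid methods [1,6,11,13], and the closing inequality of Step 4 appears, for instance, in [8]. The simplification comes from the splitting (7), in which monotonicity disposes of the relaxation, and from matching (6) with Proposition 3.

The condition $b<1/k$ cannot be weakened to $b\le1/k$. Let $C=H=\mathbb R^2$, and let $A=S=R$ be the rotation through a right angle. Then $A$ is monotone, $k=1$ and $F=\{0\}$. Take $\alpha_n=0$ and $\lambda_n=\beta_n=\gamma_n=1$. Since $R^2=-I$,

$$t_n=x_n-R(x_n-Rx_n)=-Rx_n,\qquad z_n=Rt_n=x_n .$$

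By induction, $C_n=Q_n=H$ and $x_n=x_0$ for all $n$. So $\{x_n\}$ does not converge to a point of $F$ when $x_0\ne0$.

## 4 Applications

With $\alpha_n=0$, $\gamma_n=1$ and $\beta_n=1-\sigma_n$, the scheme (2) becomes (1). Theorem 4 therefore contains the whole of Theorem 1, whereas Theorem 2 gives it only for $b<1/(2k)$.

The reductions in [3, Sect. 4] to common fixed points and common zeros also benefit from the larger range of step sizes. Recall that $T:C\to C$ is pseudocontractive when $I-T$ is monotone.

**Theorem 5** *Let $0<a\le\lambda_n\le b$, and let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ satisfy (3).*

(i) *Let $T:C\to C$ be pseudocontractive and $L$-Lipschitz continuous, let $S:C\to C$ be nonexpansive, and suppose that $F(S)\cap F(T)\ne\emptyset$ and $b<1/(1+L)$. Then the three sequences generated by (2) with $A=I-T$ converge strongly to $P_{F(S)\cap F(T)}x_0$.*

(ii) *Let $A:H\to H$ be monotone and $k$-Lipschitz continuous, let $B:H\to2^H$ be maximal monotone, and suppose that $Z=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$ and $b<1/k$. Then for every $r>0$, the three sequences generated by (2) with $C=H$ and $S=(I+rB)^{-1}$ converge strongly to $P_Zx_0$.*

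*Proof* In (i), $A$ is monotone and $(1+L)$-Lipschitz continuous. Clearly $F(T)\subset\Omega_A$. If $u\in\Omega_A$, the test point $v=Tu$ gives $-\|u-Tu\|^2\ge0$, so $\Omega_A=F(T)$. In (ii), $\Omega_A=A^{-1}(0)$, and the resolvent $S$ is a nonexpansive mapping defined on all of $H$ [9], with $F(S)=B^{-1}(0)$. Theorem 4 applies in both cases. □
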